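# Finite-Horizon Observer-Aware Planning with a Bayesian Observer: A Simpler Proof of PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Observer-Aware MDPs model agents whose rewards depend on what an observer believes about them. Miura and Zilberstein showed that the value problem for a Bayesian observer is PSPACE-complete when the horizon is polynomially bounded and rewards can be evaluated exactly in polynomial space. We give a simpler proof. The observer's hypotheses are the clauses of a quantified formula, and satisfying a clause refutes the corresponding hypothesis. One formula defines the whole observer, and the reward only asks whether the observer is certain of a designated hypothesis. Both bounds follow from the same Bellman equation. The reduction also yields NP-hardness for stationary policies in deterministic environments, which previously had a separate construction.

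## 1 INTRODUCTION

People often work out what someone is doing by elimination. Consider a visitor watching a delivery robot in a hallway. When the robot passes the kitchen, the visitor rules out that it is fetching lunch. When it passes the mail room, another explanation is gone. A robot that wants to be understood can choose a route that leaves only one explanation standing.

Several lines of work study behavior that is chosen for its effect on an observer, such as *legible* motion (Dragan et al., 2013). Miura and Zilberstein (2021) unified many of them in the Observer-Aware MDP (OAMDP). Their main complexity result concerns Bayesian observers: the value problem is PSPACE-complete, provided that the horizon is polynomially bounded and rewards can be evaluated in polynomial space. Their reduction uses the observer's belief as a memory for a truth assignment, and a reward function that decodes this memory and evaluates a formula.

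In this paper, we show that elimination alone gives a simpler proof. If each hypothesis of the observer has the form "the agent avoids this set of states," then Bayes' rule already evaluates a formula in conjunctive normal form. Nothing has to be decoded.

After recalling the model (Sections 2 and 3) and the earlier proofs (Section 4), we prove membership (Theorem 1) and hardness (Theorem 2) under the same assumptions on the horizon and rewards (Section 5). We then reuse the reduction for stationary policies in deterministic environments (Corollary 2) and for a linear legibility reward with a nonuniform prior (Corollary 3).

## 2 BACKGROUND

**MDP** The dynamics of a Markov decision process consist of finite sets $S$ of states and $A$ of actions, transition probabilities $T(s,a,s')$, and an initial state $\iota$. A *history* of length $t$ is a sequence $h=s_0a_0\cdots a_{t-1}s_t$ with $s_0=\iota$. A *policy* maps histories to distributions over actions. It is *stationary* if it looks only at the last state. We write $[P]$ for 1 if $P$ holds and 0 otherwise.

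**QSAT** An instance of QSAT is a formula
$$\Phi=Q_1x_1\cdots Q_nx_n\,\phi,\qquad \phi=C_1\wedge\cdots\wedge C_m,$$
where each $Q_i$ is $\exists$ or $\forall$ and each clause $C_j$ is a set of literals, read as their disjunction. Deciding whether $\Phi$ is true is PSPACE-complete (Stockmeyer and Meyer, 1973). If every $Q_i$ is $\exists$, it is NP-complete (Cook, 1971). These are the only hardness results we use.

## 3 OBSERVER-AWARE MDP

**Definition** (Miura and Zilberstein, 2021). An OAMDP$_{BU}$ adds the following to the dynamics of an MDP:

- A finite set $\Theta$ of *types*, with a prior $b_0$.
- A table $\hat{Pr}(s',a\mid\theta,s)$, which gives a distribution over pairs $(s',a)$ for each $\theta$ and $s$. This is the observer's model of the agent, and it need not agree with $T$.
- A reward $R(s,a,b)$, where $b$ is a distribution on $\Theta$, and a discount factor $\gamma\in[0,1]$. We write $R(b)$ if only $b$ matters.

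After a history $h$ of length $t$, the observer's belief is
$$b_h(\theta)\;\propto\; b_0(\theta)\prod_{i=0}^{t-1}\hat{Pr}(s_{i+1},a_i\mid\theta,s_i). \tag{1}$$
If the right side vanishes for every type, we set $b_h=b_0$. Any polynomial-time convention would do, and this case never occurs in our reduction.

**Value Problem** Given an OAMDP$_{BU}$, a horizon $H$ and a threshold $K$, we ask whether some policy achieves
$$\mathbb E\Big[\sum_{t=0}^{H}\gamma^tR(s_t,a_t,b_{h_t})\Big]\ge K,$$
where $h_t$ is the history at time $t$. As in the original theorem, $H$ is polynomially bounded in the input size. All input numbers are fractions written in binary.

We say that rewards *can be evaluated in polynomial space* if one algorithm, given the instance and $(s,a,b)$ with $b$ rational, outputs $R(s,a,b)$ as a fraction using polynomial working space. Evaluation is thus exact. Irrational rewards, such as Euclidean distances, must be rounded first.

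**Bellman Equation** Put $V(h)=0$ for histories of length $H+1$. For a shorter history $h$ ending in $s$, put
$$V(h)=\max_{a\in A}\Big\{R(s,a,b_h)+\gamma\sum_{s'\in S}T(s,a,s')\,V(has')\Big\}. \tag{2}$$
By backward induction, the return of any policy from $h$ is at most an average of the terms in braces, and always taking a maximizing action attains $V(h)$. The value problem therefore asks whether $V(\iota)\ge K$.

## 4 RELATIONSHIP TO EARLIER PROOFS

The only earlier proof of the theorem that we know is that of Miura and Zilberstein (2021). Lepers et al. (2025) extend the theorem to observers with partial observability. They reuse the original membership argument and inherit hardness from the original theorem. The table compares the original reduction with ours.

| | Miura and Zilberstein (2021) | This paper |
|---|---|---|
| States | literals, an initial state, two end states | literals and an initial state |
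| Types | variables, plus a dummy type and an end marker with their own rules | clauses, all under one rule |
| Reward | decodes an assignment and evaluates $\phi$ | $[b(\theta_0)=1]$ for every formula |
| Correctness | translates between policies and assignments in both directions | one identity |
| Stationary policies | a second reduction with a consistency test | the same reduction |

We keep their layered environment and their use of zero likelihoods. The jobs of their two special types are done by two ordinary clauses, an empty one and a tautology.

Using one hidden hypothesis per clause is an idea from the POMDP hardness proof of Papadimitriou and Tsitsiklis (1987). The closest version we know is the reduction of van der Vegt et al. (2023) for multi-environment MDPs, who also use its existential case for memoryless policies. See also Steimle et al. (2021). In those models, the hidden clause governs the real dynamics, and reaching a suitable state records that it has been satisfied. Types in an OAMDP have no effect on the dynamics. Our step is to let a satisfied clause *vanish from the posterior*, so that no state has to record it. Reading $\exists$ as a maximum and $\forall$ as an average goes back to games against nature (Papadimitriou, 1985).

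For membership, Miura and Zilberstein traverse the outcome tree of a policy and appeal to NPSPACE = PSPACE. We evaluate Equation 2 directly, without nondeterminism. We also add a paragraph on the size of the numbers, which the earlier arguments do not discuss. It uses the standard device of recomputing bits instead of storing them (Arora and Barak, 2009, Chapter 4). Galota and Vollmer (2005) study such arithmetic in polynomial space more generally.

## 5 THE COMPLEXITY OF OAMDP$_{BU}$

**Theorem 1.** *If rewards can be evaluated in polynomial space, then the value problem for OAMDP$_{BU}$ with polynomially bounded horizon is in PSPACE.*

*Proof.* Unfolding Equation 2 expresses $V(\iota)-K$ as a tree of binary operations $+$, $\times$ and $\max$, of depth $d=O((H+1)(|S|+|A|))$. Its leaves are rewards, entries of $T$, and the constants $\gamma$, $0$ and $-K$. The path to a node determines its history $h$, and Equation 1 gives $b_h$ in polynomial time. So the operation or number at any node can be computed in polynomial space. We evaluate the tree depth first and accept if the result is nonnegative.

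We treat each value as an unreduced fraction with positive denominator, and let a recursive call return only one requested bit of it, or its sign. The integers at the leaves have at most $2^p$ bits for a polynomial $p$, since they are output in polynomial space. Each operation at most triples the number of bits, so $N=3^d2^p$ bits suffice throughout. An operation on fractions consists of a constant number of integer additions, subtractions, multiplications and comparisons. The schoolbook methods perform these in $O(\log N)$ working space, keeping only a few positions and a carry. Whenever they read a bit of an operand, we recompute it recursively. The stack has $O(d)$ frames of $O(\log N)=O(d+p)$ bits, so the total space is polynomial. □

The first paragraph alone suffices when rewards are integers of polynomial length, because every value then has polynomial length. Section 5.2 shows why this fails for general rewards.

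**Theorem 2.** *The value problem for OAMDP$_{BU}$ is PSPACE-hard, even with two actions, a uniform prior, $\gamma=1$, $H\le|S|$, and the reward $R(b)=[b(\theta_0)=1]$ for a designated type $\theta_0$.*

*Proof.* Let $\Phi$ be an instance of QSAT with $n\ge1$ variables, and let $L_i=\{x_i,\neg x_i\}$. By adding a tautology, we may assume that $C_1=L_n$. Let $C_0=\emptyset$, which is not a clause of $\phi$. Set $H=n$ and $K=1$, and build the following instance in polynomial time:

- The states are $\iota$ and the $2n$ literals. Step $i$ moves from $L_{i-1}$ (from $\iota$ if $i=1$) to a literal in $L_i$. The action selects this literal if $Q_i=\exists$, and a fair coin selects it if $Q_i=\forall$. After the last reward, $L_n$ leads back to $\iota$.
- The types are $\theta_0,\dots,\theta_m$. Type $\theta_j$ is an agent that moves at random but avoids $C_j$:
$$\hat{Pr}(s',a\mid\theta_j,s)=\frac{[s'\notin C_j]}{2\,|S\setminus C_j|}.$$

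By Equation 1, $\theta_j$ has positive belief at time $t$ exactly when none of $s_1,\dots,s_t$ lies in $C_j$. In particular, $\theta_0$ always has positive belief. The reward at time $t$ is therefore 1 exactly when $\{s_1,\dots,s_t\}$ meets every clause of $\phi$. This is impossible for $t<n$, because $C_1=L_n$. For $t=n$, it says that the assignment making $s_1,\dots,s_n$ true satisfies $\phi$. Hence Equation 2 becomes
$$V(\iota)=\mathop{\mathrm{op}_1}_{s_1\in L_1}\cdots\mathop{\mathrm{op}_n}_{s_n\in L_n}\,[\,s_1,\dots,s_n\text{ satisfy }\phi\,], \tag{3}$$
where $\mathrm{op}_i$ is the maximum if $Q_i=\exists$ and the average if $Q_i=\forall$.

For two numbers in $[0,1]$, the maximum is 1 iff at least one of them is 1, and the average is 1 iff both are. So $V(\iota)\ge1$ iff $\Phi$ is true. □

The reward in Theorem 2 takes polynomial time to evaluate, so the two theorems give the result of Miura and Zilberstein.

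**Corollary 1.** *The value problem for OAMDP$_{BU}$ with polynomially bounded horizon is PSPACE-complete for rewards that can be evaluated in polynomial space. This holds for every such class of rewards that includes $[b(\theta_0)=1]$.*

### 5.1 CONSEQUENCES OF THE REDUCTION

The proof of the main theorem is now complete. We next observe that the same construction gives Theorem 3 of Miura and Zilberstein (2021).

**Corollary 2.** *The finite-horizon value problem for OAMDP$_{BU}$ is NP-hard when transitions are deterministic and policies must be stationary.*

*Proof.* Apply the reduction with every $Q_i=\exists$, so that transitions are deterministic. Each $L_i$ is visited once within the horizon, so every assignment is produced by some stationary policy. If $\phi$ is satisfiable, one of these policies has value 1. Otherwise, every policy has value 0. □

The reward can also be replaced by the observer's belief in the designated type, a basic measure of legibility.

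**Corollary 3.** *If the prior is part of the input, the value problem for OAMDP$_{BU}$ with polynomially bounded horizon is PSPACE-complete for the linear reward $R(b)=b(\theta_0)$.*

*Proof.* Theorem 1 gives membership. For hardness, use the same reduction with a prior proportional to $(\delta,1,\dots,1)$, where $\delta=2^{-n}/(n+2)$. A type $\theta_j$ that has not been eliminated has likelihood at least that of $\theta_0$ at every step. So $b_h(\theta_0)\le\delta$ as long as some $\theta_j$ with $j\ge1$ remains, and $b_h(\theta_0)=1$ otherwise.

Each reward thus exceeds the one in Theorem 2 by an amount in $[0,\delta]$. The optimal value lies between $v$ and $v+(n+1)\delta<v+2^{-n}$, where $v$ is the right side of Equation 3. Since $v$ is a multiple of $2^{-n}$, the optimal value is at least 1 iff $v=1$. □

### 5.2 THE SIZE OF VALUES

To see why Theorem 1 avoids storing running totals, apply the construction to the clauses $L_n,\{x_1\},\dots,\{x_n\}$ with every $Q_i=\forall$. The support of the final belief then identifies the assignment. Number the assignments $k=1,\dots,2^n$, and let $p_k$ be the $k$-th odd prime. Change the reward to be 0 while $b(\theta_1)>0$ and $1/p_k$ afterward.

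Each reward has $O(n)$ bits and can be evaluated in polynomial space. However, the value is $2^{-n}\sum_k1/p_k$. Its reduced denominator is divisible by every $p_k$, and so has more than $2^n$ bits.

## 6 CONCLUSION

We give a short proof that the value problem for OAMDP$_{BU}$ is PSPACE-complete when the horizon is polynomially bounded and rewards can be evaluated in polynomial space (Corollary 1). Treating clauses as types moves the formula out of the reward and into the observer's model, where Bayes' rule evaluates it. The problem is therefore hard even when the agent's only aim is to make the observer certain of one type (Theorem 2).

Like the original reduction, ours uses a freely chosen likelihood table with zero entries, and its number of types grows with the input. We do not address observers whose likelihoods must come from a softmax over optimal Q-values. Finding an equally short argument for them is a natural next step.

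## References

Sanjeev Arora and Boaz Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

Stephen A. Cook. The complexity of theorem-proving procedures. In *Proceedings of the Third ACM Symposium on Theory of Computing*, pages 151–158, 1971.

Anca D. Dragan, Kenton C. T. Lee, and Siddhartha S. Srinivasa. Legibility and predictability of robot motion. In *Proceedings of the Eighth ACM/IEEE International Conference on Human-Robot Interaction*, pages 301–308, 2013.

Matthias Galota and Heribert Vollmer. Functions computable in polynomial space. *Information and Computation*, 198(1):56–70, 2005.

Salomé Lepers, Vincent Thomas, and Olivier Buffet. Observer-aware probabilistic planning under partial observability. *arXiv:2502.10568*, 2025.

Shuwa Miura and Shlomo Zilberstein. A unifying framework for observer-aware planning and its complexity. In *Proceedings of the Thirty-Seventh Conference on Uncertainty in Artificial Intelligence*, pages 610–620, 2021.

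Christos H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 31(2):288–301, 1985.

Christos H. Papadimitriou and John N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

Lauren N. Steimle, David L. Kaufman, and Brian T. Denton. Multi-model Markov decision processes. *IISE Transactions*, 53(10):1124–1139, 2021.

Larry J. Stockmeyer and Albert R. Meyer. Word problems requiring exponential time. In *Proceedings of the Fifth ACM Symposium on Theory of Computing*, pages 1–9, 1973.

Marck van der Vegt, Nils Jansen, and Sebastian Junges. Robust almost-sure reachability in multi-environment MDPs. *arXiv:2301.11296*, 2023.
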